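# Semi-supervised Community Detection from a Sublinear Crawl: Sharp Exponents under Power-Law Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AngleMin+ classifier of Jiang and Ke predicts the community of a new node through a projection that is learned from the entire unlabeled network. We ask how much of that network has to be read. We work in a sparse two-community degree-corrected block model with branching number $d$, edge correlation $\lambda$ and degree tail index $\alpha>2$. There are $n^\mu$ labeled nodes, and the new node has degree of order $n^\nu$. We find an explicit exponent $\gamma^*$ such that, for $\gamma<1$, reading $n^\gamma$ edges in advance allows consistent prediction if $\gamma>\gamma^*$, while no adaptive crawler beats a coin flip if $\gamma<\gamma^*$. With few labels, the optimal crawler clusters the largest hubs it can find and passes their labels down to smaller and smaller hubs. A polynomial saving is then possible if and only if $d|\lambda|^{4-4/\alpha}>1$. The lower bound rests on a second-moment inequality for adaptively chosen observations.

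## 1 Introduction

Large social and citation networks are usually obtained by crawling: one requests the neighbors of a node, pays for the answer, and decides which node to request next. We study what this costs in semi-supervised prediction. A network on $n$ nodes has adjacency matrix $A$. Community labels are known on a set $\mathcal L$ and unknown on its complement $\mathcal U$. A new node arrives with an edge vector $X\in\{0,1\}^n$, and its label is to be predicted.

Jiang and Ke (2023) give two classifiers for this problem. AngleMin does not use the block $A_{\mathcal{UU}}$. AngleMin+ uses all of it to build a projection matrix $H$, and is more accurate. What lies between these extremes? A platform that wants to classify arriving accounts on the spot must prepare $H$ beforehand, and would like to crawl as little as possible to do so.

Statistical work on sparse block models mostly assumes that the whole graph is observed. Two symmetric communities are then detectable exactly above the Kesten–Stigum threshold $d\lambda^2=1$ (Massoulié, 2014; Mossel et al., 2015, 2018). See Gulikers et al. (2017, 2018) for degree correction and Kanade et al. (2016) for partial labels. Bhadra et al. (2025) cluster a random subgraph and assign the other nodes to its clusters, but at constant average degree a small random subgraph is almost empty. Basu et al. (2026) study noisy neighborhood queries for exact recovery at logarithmic degree. Wang and Xu (2026) use high-degree nodes to recover communities in a fully observed growing network.

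The closest results come from sublinear algorithms. Chiplunkar et al. (2018) prove by Fourier analysis that testing cluster structure at noise level $\varepsilon$ needs $n^{1/2+\Omega(\varepsilon)}$ adaptive queries. Wan and Xu (2026) also study how noise raises the query complexity of a testing problem above the birthday scale. Gluch et al. (2021) and Kapralov et al. (2026) build clustering oracles that trade preprocessing against query time. To our knowledge, three issues remain. First, this work does not treat heavy-tailed degrees, which turn out to change both the exponent and the threshold. Second, it does not quantify what labels are worth. Third, the oracle guarantees need small noise and leave constants in the exponent unspecified.

We address these issues for the prediction problem of Jiang and Ke. We construct a sparse $H$ from the neighborhoods of selected landmark nodes and show that AngleMin+ is consistent with this $H$ (Theorem 1). We then show that no crawler and classifier achieve a smaller exponent, whatever their running time (Theorem 2). The results cover every signal strength above the Kesten–Stigum threshold, for assortative and non-assortative communities.

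## 2 Semi-supervised community detection from a crawl

**2.1 The DCBM model and the cost of a crawl.** Index the new node by $*$. The labels $\sigma_1,\dots,\sigma_n,\sigma_*$ are independent and uniform on $\{\pm1\}$. We use the degree-corrected block model (DCBM) of Karrer and Newman (2011). Its connectivity matrix $P$ has unit diagonal and a fixed off-diagonal entry $b>0$, $b\ne1$. Put $\lambda=(1-b)/(1+b)$, and rescale the degree parameters $\theta_i$ to *weights* $w_i=\theta_i\sqrt{n(1+b)/2}$. Given the weights and labels, edges are independent with probabilities

$$\theta_i\theta_jP_{\sigma_i\sigma_j}=\frac{w_iw_j}{n}(1+\lambda\sigma_i\sigma_j).\tag{1}$$

The weights $w_1,\dots,w_n$ are i.i.d. from a fixed law, independent of the labels, and bounded below by a positive constant. We assume

$$\mathbb P(w_1>t)\asymp t^{-\alpha}\quad(t\ge1),\qquad \alpha>2,\qquad d:=\mathbb Ew_1^2>\lambda^{-2}.\tag{2}$$

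The signal strength enters through

$$\rho=\frac{\log(d\lambda^2)}{\log d}\in(0,1),\qquad\text{so that }\lambda^2=d^{\rho-1}.$$

The labeled set is $\mathcal L=\{1,\dots,m\}$, and

$$w_*=n^\nu,\qquad m=\lceil n^\mu\rceil,\qquad 0<\nu\le\mu<1-\nu.\tag{3}$$

The condition $\nu\le\mu$ corresponds to the assumption $\theta^*\le C\|\theta^{(k)}_{\mathcal L}\|_1$ in Theorem 3 of Jiang and Ke. The condition $\mu<1-\nu$ says that the new node typically has no labeled neighbor, so that unlabeled data are indispensable. The probabilities (1) are uniformly $o(1)$ with high probability, and are truncated at $1$ otherwise. For a set $G$ of nodes, write $\operatorname{vol}(G)=\sum_{i\in G}w_i$ and $G^\pm=\{i\in G:\sigma_i=\pm1\}$.

**Definition 1.** A *crawler* knows the labels on $\mathcal L$, the constants of the model and the law of the weights, but not $w_1,\dots,w_n$. Before the new node arrives, it queries any nodes it likes, adaptively and possibly at random. Querying $i$ returns the neighbors of $i$ and costs $1+\deg(i)$. The crawler has *budget* $q$ if its total cost is at most $q$ with probability $1-o(1)$. A *classifier* is any function of the crawler's information and $X$.

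**2.2 The strength of a projection.** Let $\psi$ denote the angle between two vectors, and let $A^{(\pm)}$ be the sum of the columns of $A$ indexed by $\mathcal L^\pm$. For a nonnegative $n\times2$ matrix $H$, the AngleMin+ estimate is

$$\hat\sigma(H)=\arg\min_{s\in\{\pm\}}\psi\bigl(H'A^{(s)},H'X\bigr).\tag{4}$$

The original definition has two more coordinates, which count edges to $\mathcal L$. We omit them because the new node has no such edges with high probability. Define the *strength* of $H$ by

$$S(H)=\frac{\det(x,y)^2}{\|x\|^2\,v},\qquad x=\sum_iw_iH_i,\quad y=\sum_iw_i\sigma_iH_i,\quad v=\sum_iw_i\|H_i\|^2,\tag{5}$$

where $H_i\in\mathbb R^2$ is the $i$th row.

**Lemma 1.** Suppose $H$ is supported on a fixed set $F\subset\mathcal U$. Suppose also that, given the weights and labels, $H$ is independent of the edges between $F$ and $\mathcal L\cup\{*\}$. Then, given $H$, the weights and the labels,

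$$\mathbb P(\hat\sigma(H)\ne\sigma_*)\le\frac{C_\lambda\,n}{S(H)\min\{w_*,\operatorname{vol}(\mathcal L^+),\operatorname{vol}(\mathcal L^-)\}}.$$

The crawler's task is therefore to build an $H$ whose strength exceeds $n^{1-\nu}$.

**2.3 The choice of the landmarks.** Suppose we have labeled a set of landmarks of total volume $K$. With budget $q=n^\gamma$, we can explore around them to a radius $r$ with $Kd^r\approx q$. The nodes reached have correlation about $\lambda^r$ with their landmarks. This suggests a projection of strength

$$W=K^{1-\rho}q^\rho\approx q\lambda^{2r}.\tag{6}$$

To implement this, reserve disjoint blocks $F_0,\dots,F_J\subset\mathcal U$ of size $\lfloor n/\log n\rfloor$, where $J$ is a constant. Call the rest of $\mathcal U$ the *bulk*. A node outside $F_0$ is *quiet* if it has no neighbor in $F_0$. For a landmark $u$, a block $F_j$ with $j\ge1$, and $r=\lfloor\log_d(q/K)\rfloor$, define the *profile* $g_u\in\mathbb R^n$ as follows. If $f\in F_j$ is quiet, $g_u(f)$ is the number of self-avoiding paths of length $r$ from $u$ to $f$ whose interior nodes are quiet bulk nodes. All other entries are zero. The use of self-avoiding paths goes back to Massoulié (2014).

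There are two ways to choose landmarks.

*The label route.* Use $\mathcal L$, with $K=m$. The columns of $H$ are the sums of the profiles over $\mathcal L^+$ and over $\mathcal L^-$.

*The hub route.* Use $N$ unlabeled hubs of degree about

$$D(N)=\min\bigl\{(q/N)^{1/(\alpha-1)},\ (n/N)^{1/\alpha}\bigr\}.\tag{7}$$

The first term is the largest degree at which $N$ hubs can be found by following $q$ edges. The second is the largest degree at which $N$ hubs exist. We start with a few very large hubs and split their profiles at random. The resulting $H$ is strong enough to cluster a somewhat larger set of smaller hubs, which yields a stronger $H$. We repeat until $N=n^{1-2\nu}$. Appendix A gives the details.

**Remark 1.** Neither route needs the sign of $\lambda$ or the individual degree parameters. The hub route clusters its landmarks only up to a global sign, which is harmless because (4) is invariant under swapping the columns of $H$.

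## 3 Theoretical properties

Define

$$\gamma_{\rm lab}=\frac{1-\nu-(1-\rho)\mu}{\rho},\qquad
\gamma_{\rm hub}=1-\frac\nu\rho\left[2\rho-1+\frac{1-\rho}{1+(\alpha-2)\max\{\rho,\frac12\}}\right],$$

and let $\gamma^*=\min\{\gamma_{\rm lab},\gamma_{\rm hub}\}$. The two exponents are the values of $\gamma$ at which (6) equals $n^{1-\nu}$ on the two routes (Appendix B).

**3.1 The misclassification error of AngleMin+ after a crawl.**

**Theorem 1.** Assume (1)–(3), and let $\gamma^*<\gamma<1$. If the constant $J$ is large enough, Algorithm 1 has budget $n^{\gamma+o(1)}$, and its output satisfies $\mathbb P(\hat\sigma(H)\ne\sigma_*)\to0$.

**3.2 A matching information-theoretic lower bound.**

**Theorem 2.** Assume (1)–(3), and let $\gamma<\min\{\gamma^*,1\}$. For every crawler with budget $n^\gamma$ and every classifier $\tilde\sigma$, we have $\mathbb P(\tilde\sigma\ne\sigma_*)\to\frac12$.

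The proof must handle two difficulties. The first is that the crawler sees polynomially many cycles and can steer its later queries by them. For a fixed set of observed pairs, the second moment of the likelihood ratio is a sum over subgraphs with even degrees. Lemma 6 shows that a slightly inflated version of this sum, evaluated on the graph actually explored, still controls the likelihood ratio under adaptivity.

The second is that a crawler below $\gamma^*$ may already have clustered many hubs, so the likelihood ratio is huge. We therefore introduce many independent new nodes, and show that the logarithm of the sum is much smaller than their number.

**3.3 When a polynomial saving is possible.**

**Corollary 1.** Assume (1)–(3) and $\nu\le(1-\rho)(1-\mu)$, which is equivalent to $\gamma_{\rm lab}\ge1$. Consistent prediction with budget $n^\gamma$ is possible for some $\gamma<1$ if and only if

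$$d\,|\lambda|^{4-4/\alpha}>1.$$

As $\alpha\downarrow2$, this condition approaches the Kesten–Stigum condition. As the tail gets lighter, the power of $|\lambda|$ increases toward $4$. Severe degree heterogeneity thus helps the crawler.

**Example 1.** Take $\alpha=3.5$, the Pareto index in the simulations of Jiang and Ke, and $\mu=\nu=1/4$. The label route gives no saving for $\rho\le2/3$. The hub route gives a saving as soon as $\rho>0.3$. At $\rho=2/5$, $1/2$ and $2/3$, the optimal exponents are $51/56$, $6/7$ and $13/16$.

**Remark 2.** Extra labels do not lower $\gamma^*$ until their number exceeds the total degree of the last set of hubs. For $\rho\le1/2$, this happens at $\mu=1-2\nu(1-1/\alpha)$.

**Remark 3.** The formula for $\gamma_{\rm hub}$ changes at $\rho=1/2$. Above this value, the bottleneck is finding hubs. Below it, the crawler can afford to find nearly all hubs of the relevant size, and the bottleneck is their number.

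**Conclusion and discussions.** We have determined, up to a factor $n^{o(1)}$, how much of a power-law network must be read in advance to classify a new node, whenever a polynomial saving is possible. AngleMin+ attains this limit with a suitable projection. The results are asymptotic and concern two symmetric communities. They do not cover $\mu<\nu$ or queries made after the new node arrives. The latter would be essential for a new node of bounded degree.

# Appendix

## A Pseudo code of the algorithm

**Algorithm 1.** Set $q=n^\gamma$. We ignore integer rounding.

If $\gamma>\gamma_{\rm lab}$, compute the profiles of the nodes of $\mathcal L$ in $F_1$ with $K=m$. Output $H=[\sum_{u\in\mathcal L^+}g_u,\ \sum_{u\in\mathcal L^-}g_u]$.

Otherwise, do the following for $j=1,\dots,J$, and output $H=H^{(J)}$.

1. Set $N_j=n^{(1-2\nu)j/J}$, $D_j=D(N_j)$ and $K_j=N_jD_j$.
2. Query the first $N_jD_j^{\alpha-1}\le q$ nodes of $F_0$ and all their neighbors. Let $U_j$ consist of those neighbors that lie in the bulk and have at least $D_j$ neighbors in $F_0$.
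3. Compute the profiles $g_u$, $u\in U_j$, in $F_j$ with $K=K_j$.
4. If $j=1$, draw i.i.d. uniform $t_u\in[0,1]$ and set $H^{(1)}=[\sum_ut_ug_u,\ \sum_u(1-t_u)g_u]$.
5. If $j>1$, write $G=H^{(j-1)}$ and set $\hat\sigma_u=\operatorname{sign}\det(G'A\mathbf 1_{F_j},\,G'Ag_u)$, with $\operatorname{sign}0=1$. Set $H^{(j)}=[\sum_{\hat\sigma_u=1}g_u,\ \sum_{\hat\sigma_u=-1}g_u]$.

In both cases, also query $\mathcal L$, and classify the new node by (4).

## B Preliminaries

We write $a\lesssim b$ for $a\le n^{o(1)}b$, and $a\ll b$ for $a\le n^{-c}b$ with a constant $c>0$. Statements about random quantities hold with probability $1-o(1)$. By Markov's inequality, polylogarithmically many nonnegative variables are simultaneously $\lesssim$ their means. We use this without further comment.

**The exponents.** Let $N=n^{1-2\nu}$. The quantity $K^{1-\rho}q^\rho$ increases with $\gamma$ for each of the following choices of $K$. Taking logarithms shows that it equals $n^{1-\nu}$ at the stated value of $\gamma$:

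$$\begin{array}{ll}
K=m:&\gamma=\gamma_{\rm lab},\\[2pt]
K=N(n/N)^{1/\alpha}:&\gamma=1-\frac\nu\rho\bigl[2\rho-1+\frac{2(1-\rho)}{\alpha}\bigr],\\[2pt]
K=N(q/N)^{1/(\alpha-1)}:&\gamma=1-\frac\nu\rho\bigl[2\rho-1+\frac{1-\rho}{1+(\alpha-2)\rho}\bigr].
\end{array}\tag{8}$$

The exponent $\gamma_{\rm hub}$ is the larger of the last two values. It is given by the second line if $\rho\le1/2$ and by the third if $\rho\ge1/2$. Both brackets are less than $\rho$, and $\mu<1-\nu$, so $\gamma^*>1-\nu$.

Also, $\gamma_{\rm hub}<1$ if and only if

$$2(1-\rho)(1-1/\alpha)<1.\tag{9}$$

Since $\lambda^2=d^{\rho-1}$, this is the condition $d|\lambda|^{4-4/\alpha}>1$. Hence Corollary 1 follows from Theorems 1 and 2.

**The weights.** By (2), $\mathbb E[w_1^a;w_1>D]\asymp D^{a-\alpha}$ for $a=0,1,2$ and $D\ge1$. The law of large numbers and Chernoff's bound give, for some $c_0\in(0,1]$,

$$\max_{i\le n}w_i\lesssim n^{1/\alpha},\quad\sum_iw_i^2=(d+o(1))n,\quad\sum_iw_i^2\sigma_i=o(n),\quad\sum_iw_i^{2+c_0}=O(n),\tag{10}$$

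and

$$w_i/\log^2n\le1+\deg(i)\le w_i\log^2n\quad\text{for all }i\le n.\tag{11}$$

So cost and volume agree up to logarithmic factors. A fixed set $F$ of diverging size has $\operatorname{vol}(F^\pm)\asymp|F|$ and $|\sum_Fw_i\sigma_i|\lesssim\sqrt n$.

**Lemma 2.** Condition on weights and labels satisfying (10), and let $r=O(\log n)$.

(a) The nodes within distance $r$ of a fixed set $G$ have expected volume $\lesssim\operatorname{vol}(G)d^r$.

(b) Fix $D\ge1$. With probability $1-O(n^{-2})$, the following holds for all $u$ and $r$. The ball of radius $r$ around $u$, in the graph induced on $\{u\}\cup\{i:w_i\le D\}$, has volume $\lesssim(w_u+D)d^r$.

*Proof.* In a breadth-first search, let $a_r$ be the volume of the $r$th layer. Given the past, $a_{r+1}$ is a sum of independent terms with total mean at most $(d+o(1))a_r$. This proves (a). In (b) the terms lie in $[0,D]$. Chernoff's bound with parameter $1/(D\log n)$ gives $a_{r+1}\le(d+o(1))a_r+D\log^3n$ with probability at least $1-e^{-\log^2n}$. Iterate and take a union bound. ∎

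## C Proof of Lemma 1

Let $z_\pm=x\pm\lambda y$. Since $|y|\le x$ entrywise, $(1-|\lambda|)\|x\|\le\|z_\pm\|\le2\|x\|$. The angle $\psi_0=\psi(z_+,z_-)$ therefore satisfies

$$\psi_0\ge\sin\psi_0=\frac{2|\lambda\det(x,y)|}{\|z_+\|\|z_-\|}\ge\frac{|\lambda|\sqrt{S(H)v}}{2\|x\|}.$$

Let $G$ be one of $\mathcal L^+,\mathcal L^-,\{*\}$. Let $s$ be its label and $a$ the sum of its adjacency vectors. The vector $nH'a/\operatorname{vol}(G)$ has mean $z_s$ and total variance at most $2nv/\operatorname{vol}(G)$. By Chebyshev's inequality, it is at distance less than $\|z_s\|\sin(\psi_0/4)$ from $z_s$, except with probability at most $C_\lambda n/(S(H)\operatorname{vol}(G))$. Its angle to $z_s$ is then less than $\psi_0/4$. If this holds for all three sets, (4) is correct by the triangle inequality for angles. ∎

## D Proof of Theorem 1

Let $(U,K,F)$ be either $(\mathcal L,m,F_1)$ or $(U_j,K_j,F_j)$. Since $q\gg n^{1-\nu}$, we have $D_j\gg1$ and $1\ll K\ll q$. Thus $r\ge2$, $Kd^r\asymp q$ and $W\asymp q\lambda^{2r}$. Moreover,

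$$q/W\asymp\lambda^{-2r}\le d^r\ll n.\tag{12}$$

**Lemma 3.** Every quiet node has weight at most $\log^3n$. If $G$ is the bulk or one of $F_1,\dots,F_J$, and $G^\circ$ is its quiet part, then

$$\sum_{G^\circ}w_i^2=(d+o(1))|G|,\qquad\Bigl|\sum_{G^\circ}w_i^2\sigma_i\Bigr|\lesssim\sqrt n.$$

Furthermore, $\operatorname{vol}(U)\lesssim K$, $\operatorname{vol}(U^\pm)\gtrsim K$ and $|U_j|\lesssim N_j$.

*Proof.* Condition on the weights and labels in $F_0$. The other nodes, together with their edges to $F_0$, are i.i.d. Node $i$ is quiet with probability at most $e^{-cw_i/\log n}$, which gives the first claim. For $w_i\le\log^3n$, the logarithm of this probability is

$$-\frac{w_i}{n}\Bigl(\operatorname{vol}(F_0)+\lambda\sigma_i\sum_{f\in F_0}w_f\sigma_f\Bigr)+O(w_i^2/n).$$

It tends to zero for fixed $w_i$, and it changes by $\lesssim n^{-1/2}$ when $\sigma_i$ flips. Dominated convergence and Hoeffding's inequality give the two sums.

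The volume bounds are immediate for $U=\mathcal L$. For $U_j$, let $h=N_jD_j^{\alpha-1}$ be the sample size in Step 2. By Chernoff's bound, every bulk node of weight at least $D_j\log^2n$ has at least $D_j$ neighbors in $F_0$, and no node of weight at most $D_j$ does. The neighbors of the sample with weight above $D_j$ have expected number $O(hD_j^{1-\alpha})=O(N_j)$ and expected volume $O(K_j)$.

Conversely, each community has $\gtrsim nD_j^{-\alpha}$ bulk nodes of weight at least $D_j\log^2n$. Since $hD_j\le n$ by (7), each of them is adjacent to the sample with probability at least $chD_j/n$. These events are independent given the weights and labels, so $\gtrsim N_j$ such nodes belong to $U_j$. ∎

From now on, condition on all weights, all labels and all edges at $F_0$. This fixes the landmarks and the quiet nodes. No landmark is a quiet bulk node. For a vector $g$, let

$$x(g)=\sum_iw_ig(i),\qquad y(g)=\sum_iw_i\sigma_ig(i),\qquad v(g)=\sum_iw_ig(i)^2.$$

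Write $x_u,y_u,v_u$ for their values at $g_u$.

**Lemma 4.** With sums over $u\in U$,

$$\sum x_u\lesssim q,\qquad v\Bigl(\sum g_u\Bigr)\lesssim q,\qquad\Bigl|\sum\sigma_uy_u\Bigr|-\Bigl|\sum y_u\Bigr|\gtrsim\sqrt{qW}.$$

*Proof.* *Means.* First sum the products of edge probabilities over all walks, self-avoiding or not. Each interior step multiplies the pair $(x,y)$ by $\operatorname{diag}(d_0,\lambda d_0)+E$. Here $d_0=d+o(1)$ and $\|E\|\lesssim n^{-1/2}$, by Lemma 3. The last step has the same form, with $d_0$ replaced by a number of order $1/\log n$.

A step from a quiet node to one of $O(\log n)$ specified quiet nodes has total probability $\lesssim1/n$. Imposing self-avoidance therefore changes the sums by $\lesssim w_ud^r/n$. Thus, for a number $c_r=d^rn^{o(1)}$,

$$\mathbb Ex_u\lesssim w_ud^r,\qquad|\mathbb Ey_u-c_r\lambda^rw_u\sigma_u|\lesssim w_ud^rn^{-1/2}.\tag{13}$$

This proves the first claim.

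*Pairs of paths.* For two potential paths $\pi,\pi'$ from $U$, call an edge of $\pi'$ a *re-entry* if it is not in $\pi$ but leads to a node of $\pi$. Fix $\pi$. A path $\pi'$ with $a\ge1$ re-entries consists of stretches along $\pi$ and at most $a+1$ excursions away from it. There are $(\log n)^{O(a)}$ choices for their positions and lengths. Each re-entry contributes a factor $(\log n)^{O(1)}/n$, and the other new edges together contribute $\lesssim Kd^r$. Summing over $a$ and $\pi$ gives

$$\sum_{(\pi,\pi')\text{ with a re-entry}}\mathbb P(\pi\cup\pi'\text{ is present})\lesssim q^2/n.\tag{14}$$

Two paths with the same endpoint are either equal or have a re-entry. Hence $\mathbb Ev(\sum g_u)\lesssim q+q^2/n\lesssim q$.

*Variances.* Fix coefficients $|a_u|\le1$. Edge-disjoint paths have zero covariance. Every other pair is either counted in (14), or shares exactly its first $s\ge1$ edges and is otherwise disjoint. In the latter case, the signed sum over the two remaining parts is $\lesssim d^{2(r-s)}(\lambda^{2(r-s)}+1/n)$ in absolute value, by the calculation behind (13). Since $d\lambda^2>1$,

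$$\operatorname{Var}\Bigl(\sum a_uy_u\Bigr)\lesssim\sum_{s=1}^rKd^s(d\lambda)^{2(r-s)}+\frac{q^2}n\lesssim\frac{qW}K+\frac{q^2}n\ll qW,$$

where the last step uses (12).

Apply this with $a_u=\sigma_u$ and with $a_u=1$. Up to an error $\ll\sqrt{qW}$, the difference in the third claim equals $2c_r|\lambda|^r\min_\pm\operatorname{vol}(U^\pm)$. This is $\gtrsim\sqrt{qW}$ by Lemma 3. ∎

Suppose $H$ is formed by splitting the profiles according to signs $s_u$. Write $x=(x_+,x_-)$ and $y=(y_+,y_-)$ in (5). The identity

$$2(x_-y_+-x_+y_-)=(x_++x_-)(y_+-y_-)-(x_+-x_-)(y_++y_-)$$

and the bound $v\le v(\sum g_u)\lesssim q$ give

$$S(H)\gtrsim\frac1q\Bigl(\Bigl|\sum s_uy_u\Bigr|-\Bigl|\sum y_u\Bigr|\Bigr)_+^2.\tag{15}$$

On the label route $s_u=\sigma_u$. Lemma 4 and (8) then give $S(H)\gtrsim m^{1-\rho}q^\rho\gg n^{1-\nu}$, and Lemma 1 gives consistency.

For the hub route, write $W_j=K_j^{1-\rho}q^\rho$.

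**Lemma 5.** We have $S(H^{(1)})\gtrsim W_1/N_1^2$. For $j>1$, if $S(H^{(j-1)})W_j\gg nN_j$, then $S(H^{(j)})\gtrsim W_j$.

*Proof.* For $H^{(1)}$, let $\bar x=\sum x_u$ and $\bar y=\sum y_u$. Then $\det(x,y)=\sum_ut_u(x_u\bar y-\bar xy_u)$. The coefficients of the $t_u$ have $\ell_1$ norm at least $\bar x(\sum|y_u|-|\bar y|)\gtrsim\bar x\sqrt{qW}$. Condition on all $t_u$ except the one with the largest coefficient. With probability at least $1-2/\log n$, we get $|\det(x,y)|\gtrsim\bar x\sqrt{qW}/N_1$. Since $\|x\|\le\bar x$ and $v\lesssim q$, the first claim follows.

For $j>1$, let $x,y,v,S$ refer to $G=H^{(j-1)}$. The hypothesis gives $S\ge1$, and hence $v\le\|x\|^2$. Neither $G$ nor the new profiles depend on the edges between $F_{j-1}$ and $F_j$. Taking expectations over these edges, for $g=g_u$ or $g=\mathbf 1_{F_j}$,

$$nG'Ag=x(g)\,x+\lambda y(g)\,y+\zeta(g),\qquad\mathbb E\|\zeta(g)\|^2\le2n\,v(g)\,v.$$

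In particular, $G'A\mathbf 1_{F_j}$ is a positive multiple of $a_0=x+\lambda\beta y+\zeta_0$, where $|\beta|\lesssim n^{-1/2}$ and $\|\zeta_0\|\lesssim\sqrt v$. Bilinearity gives

$$\det(a_0,nG'Ag_u)=\lambda(y_u-\beta x_u)\det(x,y)+O\bigl(x_u\|x\|\|\zeta_0\|+\|a_0\|\|\zeta(g_u)\|\bigr).$$

Divide by $\lambda\det(x,y)$, and recall that $|\det(x,y)|=\|x\|\sqrt{Sv}$. Up to a common sign, $\hat\sigma_u$ is the sign of $y_u+e_u$. By the Cauchy–Schwarz inequality and $\sum v_u\lesssim q$,

$$\sum|e_u|\lesssim\frac q{\sqrt n}+\frac q{\sqrt S}+\sqrt{\frac{nN_jq}{S}}\ll\sqrt{qW_j}.$$

Finally, $|\sum\hat\sigma_uy_u|\ge\sum|y_u|-2\sum|e_u|$. Lemma 4 and (15) finish the proof. ∎

On the hub route, $\gamma_{\rm hub}<\gamma<1$. By (8), $W_J=n^{1-\nu+\epsilon}$ for some $\epsilon>0$ that does not depend on $J$. The sequence $W_j$ increases with $j$. By (9), the sequence $W_j^2/N_j=q^{2\rho}N_j^{1-2\rho}D_j^{2-2\rho}$ decreases on both branches of (7). It is therefore at least $W_J^2/N_J=n^{1+2\epsilon}$.

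Choose $J$ so that $N_1=N_j/N_{j-1}\le n^{\epsilon/2}$. Then

$$\frac{W_{j-1}}{N_1^2}\,W_j\ge\frac{n^{1+2\epsilon}N_j}{N_1^3}\gg nN_j.$$

Lemma 5 and induction give $S(H^{(J)})\gtrsim W_J\gg n^{1-\nu}$, and Lemma 1 gives consistency.

It remains to bound the cost. To compute the profiles, it suffices to query the nodes within distance $r$ of $U$ in the graph with $F_0$ removed. These include the support of the profiles, so Step 5 needs no further queries. By Lemma 2(a) and (11), this costs $\lesssim Kd^r\lesssim q$. Step 2 and the queries to $\mathcal L$ also cost $\lesssim q$. ∎

## E Proof of Theorem 2

### E.1 The exploration

Increasing the budget only helps, so assume $\gamma>1-\nu$. Put $N=n^{1-2\nu}$. Let $D=(n/N)^{1/\alpha}$ if $\rho\le1/2$, and $D=(q/N)^{1/(\alpha-1)}$ otherwise. For a small constant $\epsilon>0$, define $W$ and $K$ by

$$W=K^{1-\rho}q^\rho=n^{1-\nu-\epsilon}.$$

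By (8), if $\epsilon$ is small enough, then

$$\max\{m,ND\}\le K\ll q,\qquad W^2=Nn^{1-2\epsilon}.\tag{16}$$

Given the crawler's view, the unlabeled nodes it has not encountered are exchangeable. We may therefore assume that, when it queries such a node, it takes the one with the smallest index. Within its budget, it then queries only nodes of $[3q]=\{1,\dots,3q\}$ and neighbors of queried nodes. Stop it before it breaks this rule or its queried volume exceeds $q\log^2n$. By (11), this changes the error probability by $o(1)$.

We embed the crawl in a larger exploration. To query $i$, we *probe*, one at a time, all pairs $\{i,j\}\subset[n]$ not probed before. Nodes become *discovered* in two ways: by being declared *roots*, or by being reached through an edge. An edge that discovers a node is a *tree edge*. Any other edge found is a *collision*. The tree edges form a rooted forest.

*If $\rho>1/2$,* there is a single stage, numbered $0$, with $Q_0=q$. Declare the nodes of $[3q]\supset\mathcal L$ to be roots, and run the crawler.

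*If $\rho\le1/2$,* we first explore around the hubs, while few collisions are possible. Let $Q_s=Kd^s$ and $D_s=(n/Q_s)^{1/(\alpha-1)}$. Let $s^*$ be the first $s$ with $Q_s\ge q$. The stages $s=0,\dots,s^*$ proceed as follows.

- Each stage begins by declaring all undiscovered nodes of weight above $D_s$ to be roots.
- Stage $0$ also declares the nodes of $\mathcal L$, and stage $s^*$ also declares the undiscovered nodes of $[3q]$.
- A root belongs to the stage that declares it. A child of a node of stage $s$ belongs to stage $\min\{s+1,s^*\}$.
- In stage $s<s^*$, we query all nodes of that stage. In stage $s^*$, we run the crawler, reusing known answers.

Write $Q(v)=Q_s$ for a node $v$ of stage $s$. In both cases,

$$\text{the nodes discovered by the end of stage }s\text{ have volume}\lesssim Q_s.\tag{17}$$

For $s<s^*$, this follows from Lemma 2(a), because $\operatorname{vol}\{i:w_i>D_s\}\lesssim Q_s$ and $m\le K$. In the crawler's stage, each query to a node $i$ adds expected volume $O(w_i)$.

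After the exploration, introduce a set $\mathcal T$ of $n_T=W/w_*=Nn^{-\epsilon}$ *test nodes*. These are conditionally independent copies of the new node. Probe all pairs between $\mathcal T$ and $[n]$. These probes discover no nodes and are not counted as tree edges or collisions. Let $R=\mathcal L\cup\mathcal T$.

### E.2 A second-moment inequality for adaptive probes

Condition on the weights and the crawler's coins, and write $p_{ij}=w_iw_j/n\le1/2$. Let $\mathbb P_0$ be the law of the same exploration when $\lambda$ is replaced by $0$ in (1). The likelihood ratio of $\sigma_R$ and the probe outcomes, with respect to $\mathbb P_0$, is

$$L=\mathbb E_{\sigma_{\mathcal U}}\prod_{\{i,j\}\text{ probed}}(1+\lambda\sigma_i\sigma_j\xi_{ij}),\qquad\xi_{ij}=\frac{A_{ij}-p_{ij}}{1-p_{ij}}.$$

Set $\eta=(\log n)^{-1/2}$, $k=\lceil\log^2n\rceil$ and $\Lambda=8k$. Give each probed pair $e$ a *price*:

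- A tree edge has price $(1+\eta)\lambda^2$.
- Any other edge has price $\Lambda\lambda^2$.
- A non-edge has price $\Lambda\lambda^2p_e/(1-p_e)$. This price is multiplied by $\Lambda$ if and when an endpoint of $e$ is later discovered by a tree edge, which happens at most once.

The price of a set of pairs is the product of their prices. Let $V$ be the sum of the final prices of all sets of probed pairs that have even degree at every node of $\mathcal U$.

**Lemma 6.** $\mathbb E_0[L^2/V]\le2$.

The Fourier expansion used below is in the spirit of Chiplunkar et al. (2018). We combine it with the two-point inequality of Bonami (1970).

*Proof.* Fix $\sigma_R$. For $B\subset\mathcal U$, let $Z_t(B)$ be the expression for $L$ after $t$ probes, with the extra factor $\prod_{i\in B}\sigma_i$ inside the expectation. Let $V_t(B)$ be the sum of the current prices of the sets of probed pairs whose odd-degree nodes in $\mathcal U$ are exactly $B$. Then $V_t(B)=0$ implies $Z_t(B)=0$.

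The function $\Phi(Z,V)=(Z^2/V)^k$, with $\Phi(0,0)=0$, is convex. Define

$$\Psi_t=\sum_{B\subset\mathcal U}\Phi(Z_t(B),V_t(B)),\qquad\Psi_0=1.$$

Consider the next probe $e$, with $p=p_e$, and fix $B$. Write $\tilde B=B\triangle(e\cap\mathcal U)$ and

$$Z=Z_t(B),\quad V=V_t(B),\quad\tilde Z=\lambda Z_t(\tilde B)\prod_{i\in e\cap R}\sigma_i,\quad\tilde V=\lambda^2V_t(\tilde B).$$

Let $a=Z^2/V$, $\tilde a=\tilde Z^2/\tilde V$ and $\Phi_\pm=\Phi(Z\pm\tilde Z,V+\Lambda\tilde V)$. The probe replaces $Z$ by $Z+\xi_e\tilde Z$.

If $e$ is a non-edge, the new term for $B$ is $\Phi(Z-s\tilde Z,V+s\Lambda\tilde V)$, where $s=p/(1-p)$. By convexity, this is at most $(1-s)a^k+s\Phi_-$. Let $\Phi_1$ be the new term if $e$ is an edge. The conditional expectation of the new term is then at most

$$(1-2p)a^k+p(\Phi_-+\Phi_1).$$

We claim that

$$\Phi_-+\Phi_1\le2a^k+n^{-3}\tilde a^k.\tag{18}$$

*Case 1: an edge at $e$ would not discover a node of $B$.* If $e$ is an edge, the new value of $V$ is at least $V+\Lambda\tilde V$. This is clear for a non-tree edge. A tree edge discovers some $u\in\tilde B$. Every set counted in $V_t(\tilde B)$ then contains a non-edge at $u$, whose price is multiplied by $\Lambda$. Hence $\Phi_1\le\Phi_+$.

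Comparing binomial coefficients gives $\frac12[(Z+\tilde Z)^{2k}+(Z-\tilde Z)^{2k}]\le(Z^2+2k\tilde Z^2)^k$. Therefore

$$\frac{\Phi_++\Phi_-}2\le\Bigl(\frac{aV+(\tilde a/4)\Lambda\tilde V}{V+\Lambda\tilde V}\Bigr)^k\le a^k+4^{-k}\tilde a^k.$$

*Case 2: an edge at $e$ would discover $u\in B$.* Now every set counted in $V$ contains a non-edge at $u$. If $e$ is an edge, the new value of $V$ is at least $\Lambda V+(1+\eta)\tilde V$. The Cauchy–Schwarz inequality gives

$$\Phi_1\le\Bigl(\frac{\tilde a}{1+\eta}+\frac a\Lambda\Bigr)^k,\qquad\Phi_-\le\Bigl(a+\frac{\tilde a}\Lambda\Bigr)^k.$$

Convexity, with weights $1-\frac1{4k}$ and $\frac1{4k}$, gives $(b_1+b_2)^k\le\frac43b_1^k+(4kb_2)^k$ for $b_1,b_2\ge0$. Hence

$$\Phi_-+\Phi_1\le\bigl(\tfrac43+2^{-k}\bigr)a^k+\bigl(\tfrac43(1+\eta)^{-k}+2^{-k}\bigr)\tilde a^k.$$

This proves (18) in both cases.

The map $B\mapsto\tilde B$ is a bijection, so $\mathbb E_0\Psi_{t+1}\le(1+n^{-3})\mathbb E_0\Psi_t$. There are at most $2n^2$ probes. Keeping only $B=\emptyset$ at the end gives $\mathbb E_0(L^2/V)^k\le2$, and Jensen's inequality completes the proof. ∎

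The rest of the appendix shows that $\log V=o(n_T)$ under the true law. Probabilities concerning edges are computed given all weights and labels.

### E.3 The geometry of the explored graph

Let $z=(1+\eta)^2\lambda^2$. Count each node as its own ancestor and descendant, and write $|uv|$ for distance in the forest. The *load* of a discovered node $u$ is

$$\ell_u=\sum_{v\text{ descendant of }u}w_vQ(v)\,\bigl((1+\eta)z\bigr)^{2|uv|}.$$

**Lemma 7.** Uniformly over sets $G$ of at most $N$ discovered nodes, $\sum_{u\in G\cup\mathcal L}\ell_u\lesssim W^2$.

*Proof.* Terms with $|uv|>C\log n$ sum to at most $1$ if $C$ is large. At the remaining depths $r$, we have $((1+\eta)z)^{2r}\lesssim d^{(2\rho-2)r}$. Each node has at most one ancestor at distance $r$.

*Case $\rho>1/2$.* Let $G_1$ be the set of discovered nodes of weight above $D$. A query to $i$ adds expected volume $\lesssim w_iD^{2-\alpha}$ to $G_1$, and the roots contribute $\lesssim qD^{1-\alpha}$. Hence $\operatorname{vol}(G_1)\lesssim qD^{2-\alpha}=ND\le K$.

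Trace each depth-$r$ descendant of $G$ back to its nearest ancestor in $G\cup G_1$. By Lemma 2(b), these descendants have volume $\lesssim Kd^r$. Lemma 2(a) gives the same bound for the descendants of $\mathcal L$. With (17), the total load is

$$\lesssim\sum_rd^{(2\rho-2)r}\,q\min\{q,Kd^r\}\lesssim q^{2\rho}K^{2-2\rho}=W^2,$$

where we used $\min\{a,b\}\le a^{2\rho-1}b^{2-2\rho}$.

*Case $\rho\le1/2$.* The nodes of stage $0$ include $\mathcal L$. By (17), their total load is

$$\lesssim\sum_rd^{(2\rho-2)r}\min\{q,Kd^r\}^2\lesssim W^2.$$

A node $u$ of stage $s\ge1$ has weight at most $D_{s-1}=O(D_s)$, and its proper descendants have weight at most $D_s$. By Lemma 2(b),

$$\ell_u\lesssim\sum_rd^{(2\rho-2)r}D_sd^r\min\{q,Q_sd^r\}\lesssim D_s\,q^{2\rho}Q_s^{1-2\rho}.$$

The right side is a geometric sequence in $s$, so it is largest at $s=0$ or $s=s^*$. Since $K\ge N(n/N)^{1/\alpha}$, we have $D_0\le K/N$. The value at $s=0$ is thus at most $W^2/N$. The value at $s^*$ is of order $n(q/n)^{(\alpha-2)/(\alpha-1)}$, which is at most $n^{1-2\epsilon}=W^2/N$ for small $\epsilon$. Summing over at most $N$ nodes proves the lemma. ∎

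**Lemma 8.** There is a constant $C$ such that every self-avoiding path or cycle of $h$ explored edges in $[n]$ contains at most $C(1+h/\log n)$ collisions.

*Proof.* It suffices to find a constant $k_0$ such that no path of length $h\le\log n$ has $k_0$ collisions. By (17), we may stop the exploration before its queried volume exceeds $\bar q=n^{(1+\gamma)/2}$.

Let $t_v=1$ if $v$ is eligible to be declared a root, and $t_v=\min\{1,2w_v\bar q/n\}$ otherwise. There are $\ll n$ eligible nodes. By (10) and Hölder's inequality, $n^{-1}\sum_vw_v^2t_v\le n^{-c}$ for some $c>0$.

Removing $k_0$ or more collisions cuts a path into more than $k_0$ segments of the forest. The top node of each segment is either a root or is discovered through an edge off the path.

Fix a potential path and condition on its edges being present. From any time onward, the probability that $v$ is discovered through an edge off the path is at most $2w_v\bar q/n$. So the probability that $k_0$ specified nodes all become such tops, in a specified order, is at most $\prod t_v$.

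The path itself is present with probability at most $Cn\prod_v(2w_v^2/n)$, where the product is over its nodes. The expected number of offending paths is therefore at most

$$Cn\sum_{h\le\log n}(h+1)^{k_0}(3d)^{h+1}(2n^{-c})^{k_0}.$$

This is $o(1)$ for a large constant $k_0$. ∎

### E.4 Bounding the sum over subgraphs

**Lemma 9.** $\log V\ll n_T$.

*Proof.* Set $Y=n^{1-\epsilon/2}$ and $N'=W^2/Y=Nn^{-3\epsilon/2}$. For small $\epsilon$, we have $1\le N'\ll n_T$. Let $\mathcal H$ be the set of nodes whose final load exceeds $Y$. Lemma 7 first rules out $|\mathcal H|\ge N$, and then gives

$$\sum_{u\in\mathcal H\cup\mathcal L}\ell_u\lesssim N'Y,\qquad|\mathcal H|\lesssim N'.\tag{19}$$

*Step 1: vectors for the forest.* When a node $v$ is discovered, update the loads of its ancestors. Then define a vector $\phi_v\in\mathbb R^{\{0\}\cup[n]}$ as a sum over the ancestors $u$ of $v$. The ancestor $u$ contributes

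- $z^{|uv|}e_u$, if $u\notin\mathcal L$ and its updated load is at most $Y$;
- $z^{|uv|}e_0/\sqrt{N'}$, otherwise.

Here the $e_u$ are the standard basis vectors. The vector $\phi_v$ never changes afterward, and $\|\phi_v\|=O(1)$.

Apply the Cauchy–Schwarz inequality along the line of ancestors, with weights $(1+\eta)^{-2r}$. For any vector $a$, this gives

$$\sum_{v\text{ discovered}}w_vQ(v)\langle\phi_v,a\rangle^2\le\frac C\eta\Bigl(Y\sum_{u\ge1}a_u^2+\frac{a_0^2}{N'}\sum_{u\in\mathcal H\cup\mathcal L}\ell_u\Bigr)\lesssim Y\|a\|^2.\tag{20}$$

Let $\chi=\sum_{v\text{ discovered}}w_v\phi_v$. By (17), $\sum_vw_v/Q(v)\lesssim1$, so (20) gives $\|\chi\|^2\lesssim Y$. For nodes that are never discovered, set $\phi_v=e_v$. Then $\bar\chi=\sum_{v\in[n]}w_v\phi_v$ satisfies $\|\bar\chi\|^2=O(n)$.

*Step 2: the collision matrix.* Let

$$M=\sum_{\text{collisions }\{i,j\}}(\phi_i\phi_j'+\phi_j\phi_i').$$

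We use the matrix Freedman inequality (Tropp, 2011). Consider a martingale of symmetric $p\times p$ matrices that starts at zero and has increments of norm at most $C$. The probability that, at some time, its largest eigenvalue is at least $t$ while its predictable quadratic variation has norm at most $1$, is at most $p\exp\{-t^2/(2+2Ct/3)\}$.

A probe between discovered nodes $i,j$ gives a collision with conditional probability at most $2p_{ij}$, and $\phi_i,\phi_j$ are known before the probe. The compensator of $M$ is thus entrywise at most $2\chi\chi'/n$, and has norm $o(1)$.

Any probe involving a discovered node $v$ takes place by the end of the stage of $v$. By (17), the discovered nodes probed against $v$ have total volume $\lesssim Q(v)$. Also,

$$(\phi_i\phi_j'+\phi_j\phi_i')^2\preceq C(\phi_i\phi_i'+\phi_j\phi_j').$$

By (20), the predictable quadratic variation has norm $\lesssim Y/n=o(1)$. Since $M$ has nonnegative entries, its norm is its largest eigenvalue. We conclude that $\|M\|=O(\log n)$.

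*Step 3: cutting subgraphs into pieces.* Every set counted in $V$ splits into pair-disjoint cycles avoiding $R$ and self-avoiding paths that meet $R$ exactly at their two ends. The two ends may coincide.

Call the collisions and the probed non-edges within $[n]$ *links*. Removing the links and the test nodes from such a path or cycle leaves segments of the forest, possibly single nodes. Cut the path or cycle at the top of each segment whose top lies in $\mathcal H$. The resulting *pieces* are of two kinds:

- *closed* pieces, which are cycles with no top in $\mathcal H\cup\mathcal L$;
- *open* pieces, which have no interior top in $\mathcal H\cup\mathcal L$, and each of whose ends is a test node or a top in $\mathcal H\cup\mathcal L$.

Every set counted in $V$ is a disjoint union of pieces. Hence

$$\log V\le\sum_{\text{pieces}}\log(1+\text{price})\le\sum_{\text{pieces}}\text{price}.$$

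Let $\delta=\log^{-2}n$. Consider a run of $h$ consecutive edges in $[n]$, of which $h_1$ are collisions. Since $\log\log n/\log n=o(\eta)$, Lemma 8 gives $(2\Lambda/\delta)^{h_1}(1+\eta)^{-h}\le\Lambda_1$, where $\Lambda_1=(\log n)^{O(1)}$. The run therefore has price at most $\Lambda_1z^{h-h_1}\delta^{h_1}$.

Runs are separated by non-edges. At the cost of one factor $\Lambda_1$ per piece, we may thus charge $z$ for each tree edge, $\delta$ for each collision, and $2\Lambda_1\Lambda^2p_e$ for each non-edge within $[n]$.

Every such non-edge has a discovered endpoint. The sum over links $\{i,j\}$ of the charge times $\phi_i\phi_j'+\phi_j\phi_i'$ is therefore entrywise at most

$$T=\delta M+T_0,\qquad T_0=\frac{2\Lambda_1\Lambda^2}{n}(\chi\bar\chi'+\bar\chi\chi').$$

Steps 1 and 2 give $\|T\|\le1/2$. A segment from $i$ to $j$ whose top is outside $\mathcal H\cup\mathcal L$ has charge at most $\langle\phi_i,\phi_j\rangle$. A piece is determined by its ends, its test pairs and its sequence of oriented links. We can therefore bound sums over pieces by powers of $T$.

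*Step 4: open pieces.* Let $g=\mathbf 1_{\mathcal H}+\sqrt{N'}e_0$. The segments that descend to a node $i$ from its ancestors in $\mathcal H\cup\mathcal L$ have total charge at most $\langle g,\phi_i\rangle$.

Given the exploration and all labels, the pairs at test nodes are independent. Such a pair with other endpoint $j$ has expected price at most $4\Lambda w_*w_j/n$. Recall that $n_Tw_*=W$, and put $\bar g=g+4\Lambda(W/n)\bar\chi$. The conditional expected total price of the open pieces is at most

$$\Lambda_1\sum_{a\ge0}\bar g'T^a\bar g\le2\Lambda_1\|\bar g\|^2\lesssim|\mathcal H|+N'+W^2/n\lesssim N'.$$

*Step 5: closed pieces.* The closed pieces that contain a non-edge have total price at most

$$\Lambda_1\operatorname{tr}\bigl(T_0(I-T)^{-1}\bigr)\lesssim\|\chi\|\|\bar\chi\|/n\ll1.$$

Assign every other closed piece to its most recently found collision $\{i,j\}$. Let $M_-$ be the collision matrix just before that probe. The pieces assigned to this collision have total price at most

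$$\Lambda_1\sum_{a\ge0}\phi_i'(\delta M_-)^a\phi_j.$$

This quantity is known before the probe. Since $\delta M_-\le T$ entrywise, the sum of these quantities over all collisions has compensator at most

$$\frac{2\Lambda_1}n\chi'(I-T)^{-1}\chi\lesssim Y/n=n^{-\epsilon/2}.$$

Stop the sum just before its compensator would exceed $n^{-\epsilon/4}$, and apply Markov's inequality. With probability $1-o(1)$, the sum is at most $1$.

Altogether, $\log V\lesssim N'\ll n_T$. ∎

### E.5 Completing the proof

Suppose that, along a subsequence, the classifier is correct with probability at least $\frac12+2c$ for a constant $c>0$. Apply it to each test node, using the same crawl. Let $\mathcal E$ be the event that at least a fraction $\frac12+c$ of these predictions are correct. Then $\mathbb P(\mathcal E)\ge c$.

Under $\mathbb P_0$, the labels of the test nodes are independent of the predictions. Hoeffding's inequality gives $\mathbb P_0(\mathcal E)\le e^{-2c^2n_T}$. Given weights satisfying (10), the Cauchy–Schwarz inequality and Lemma 6 give

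$$\mathbb P\bigl(\mathcal E,\ V\le e^{c^2n_T}\bigr)=\mathbb E_0\bigl[L;\ \mathcal E,\ V\le e^{c^2n_T}\bigr]\le\Bigl(\mathbb E_0[L^2/V]\;e^{c^2n_T}\,\mathbb P_0(\mathcal E)\Bigr)^{1/2}\to0.$$

By Lemma 9, $\mathbb P(V>e^{c^2n_T})\to0$. Hence $\mathbb P(\mathcal E)\to0$, a contradiction. The same argument applies to $-\tilde\sigma$, so the error probability tends to $\frac12$. ∎
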